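# A SHORT PROOF OF LASSERRE'S THEOREM ON POLYNOMIALS NONNEGATIVE ON A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre proved that a polynomial nonnegative on a finite grid of $\mathbb{R}^n$ is a sum of squares plus a combination of the equations of the grid, with explicit degree bounds, and that the corresponding primal and dual semidefinite relaxations are exact. We derive both statements, in his setting of grids with an even number of points on each side, from one identity. The identity is checked on a monomial by replacing its factors one at a time, using only the factor theorem in one variable. The proof needs no moment theory, duality theorem, Nullstellensatz or multivariate division. The bounds are known; the contribution is the proof.

## 1. INTRODUCTION

Let $S_1,\dots,S_n$ be nonempty finite subsets of $\mathbb{R}$, with $d_k:=|S_k|$. The grid $\mathbb{K}:=S_1\times\cdots\times S_n$ is the set of common zeros of the polynomials

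$$g_k(x):=\prod_{c\in S_k}(x_k-c),\qquad k=1,\dots,n. \tag{1.1}$$

Given a real polynomial $p$ of degree $2r_0$ or $2r_0-1$, one wants to solve the discrete optimization problem

$$\mathbb{P}:\qquad p^*:=\min_{x\in\mathbb{K}}p(x),$$

and to certify by a polynomial identity that $p-p^*\ge0$ on $\mathbb{K}$. As in Lasserre [5], we take $d_k=2r_k$ even; odd sizes are treated in Remark 4.2. Put

$$r:=\sum_{k=1}^n(d_k-1),\qquad v:=\max\{r_0-r,\,r_1,\dots,r_n\}.$$

Lasserre showed that the semidefinite (SDP) relaxation of $\mathbb{P}$ of order $r+v$ is exact [5, Theorem 3.2]. He then showed that its dual attains the value $p^*$, so that $p-p^*$ is a sum of squares plus a combination of the $g_k$, all terms having degree at most $2(r+v)$ [5, Theorem 4.2]. His proof rests on the flat extension theory of Curto and Fialkow and on strong duality. We prove both theorems at every order $i\ge\max\{r,r_0\}$, which includes $i=r+v$.

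Shorter proofs than the original are known. Parrilo [10] (see also Laurent's survey [9]) used interpolation to construct a sum of squares $\sigma$ that agrees with $p-p^*$ on a finite variety, and concluded that $p-p^*-\sigma$ lies in the defining ideal when that ideal is radical. The improved order $\max\{r,r_0\}$ for grids is due to Laurent [8]. Hua and Qu [3] and Baldi, Krick and Mourrain [2] obtain such bounds for more general finite varieties.

The shortest earlier proof that we know follows this route, whose steps are laid out in [3]. After constructing $\sigma$, it needs a separate theorem: a polynomial $F$ that vanishes on $\mathbb{K}$ can be written $\sum_k g_kh_k$ with $\deg(g_kh_k)\le\deg F$. This follows from radicality and the Gröbner basis property of the $g_k$. It is also the first form of Alon's Combinatorial Nullstellensatz [1, Theorem 1.1], whose elementary proof has two parts. One divides $F$ by $g_1,\dots,g_n$ while keeping track of degrees. One then proves, by induction on $n$ or by counting dimensions, that the remainder is zero.

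We keep Parrilo's sum of squares and dispense with that theorem. The formula for $\sigma$ is linear in $p-p^*$, and for a monomial it factors into univariate polynomials. Exchanging the factors one at a time, in a suitable order, gives membership in the ideal and the degree bound together. No remainder arises, so none has to be shown to vanish. This is Proposition 3.1, from which the primal and dual theorems are both read off.

Two other ideas are borrowed. Testing a sum over a grid on monomials, where it factors, is the device behind the proofs by Kouba [4] and Lasoń [6] of the second (nonvanishing) form of Alon's theorem. Recovering the weights of a measure from squared interpolation polynomials appears in Laurent [7]. We have not seen the ordered exchange used for the present purpose.

Section 2 fixes notation. Section 3 proves the identity and the exactness of the relaxations of $\mathbb{P}$. Section 4 gives the representation of $p-p^*$.

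## 2. NOTATION AND DEFINITIONS

Let $\mathcal{A}_j$ be the space of real polynomials in $x_1,\dots,x_n$ of degree at most $j$, and let $s(j)$ be its dimension. Let $b_j=b_j(x)$ be the column vector of the monomials in $\mathcal{A}_j$. A prime denotes transposition. The entries of $b_jb_j'$ are exactly the monomials of degree at most $2j$. For an integer $D\geq0$, define the vector space

$$I_D:=\Big\{\sum_{k=1}^n g_kh_k \;\Big|\; h_k\in\mathbb{R}[x],\ \deg(g_kh_k)\le D\text{ for all }k\Big\}.$$

**2.1. Moment and localizing matrices.** A vector $y=(y_\alpha)_{|\alpha|\le2i}$ defines a linear form $\Lambda_y$ on $\mathcal{A}_{2i}$ by $\Lambda_y(x^\alpha):=y_\alpha$. Applying it entrywise gives the moment matrix and the localizing matrix of a polynomial $\theta$,

$$M_j(y):=\Lambda_y(b_jb_j'),\qquad M_j(\theta y):=\Lambda_y(\theta\,b_jb_j'),$$

whenever the degrees involved are at most $2i$. Thus $M_j(\theta y)\succeq0$ means that $\Lambda_y(\theta u^2)\ge0$ for all $u\in\mathcal{A}_j$. Likewise, $M_j(\theta y)=0$ means that $\Lambda_y(\theta h)=0$ for all $h\in\mathcal{A}_{2j}$.

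**2.2. Lagrange polynomials.** For $c\in S_k$ and $a\in\mathbb{K}$, let

$$\ell_{k,c}(x_k):=\prod_{e\in S_k\setminus\{c\}}\frac{x_k-e}{c-e},\qquad L_a(x):=\prod_{k=1}^n\ell_{k,a_k}(x_k).$$

The polynomial $\ell_{k,c}$ has degree $d_k-1$, equals $1$ at $c$, and vanishes on the rest of $S_k$. Hence $L_a$ has degree $r$, equals $1$ at $a$, and vanishes on the rest of $\mathbb{K}$. It follows that the vectors $b_r(a)$, $a\in\mathbb{K}$, are linearly independent, since the coefficient vectors of the $L_a$ form a dual family. In particular $|\mathbb{K}|\le s(r)$.

## 3. THE DISCRETE OPTIMIZATION PROBLEM $\mathbb{P}$

**3.1. SDP relaxations.** Let $i\ge\max\{r,r_0\}$. Then $i\ge 2r_k-1\geq r_k$ for $k=1,\dots,n$. The relaxation of order $i$ and its dual are

$$\mathbb{Q}_i:\quad\inf\big\{\Lambda_y(p)\;\big|\;y_0=1,\ M_i(y)\succeq0,\ M_{i-r_k}(g_ky)=0\text{ for }k=1,\dots,n\big\},$$

$$\mathbb{Q}_i^*:\quad\sup\Big\{\rho\;\Big|\;p-\rho=b_i'Xb_i+\sum_{k=1}^ng_k\,b_{i-r_k}'Z_kb_{i-r_k},\ X\succeq0,\ Z_k=Z_k'\Big\}.$$

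Under the normalization $p(0)=0$, which we do not need, these are the programs (3.4) and (3.5) of [5]. For the dual, equating constant terms gives the objective used there, and equating the other coefficients gives the constraints.

By §2.1, $y$ is feasible for $\mathbb{Q}_i$ if and only if

$$\Lambda_y(1)=1,\qquad\Lambda_y(u^2)\ge0\ \text{ for all }u\in\mathcal{A}_i,\qquad\Lambda_y=0\ \text{ on }I_{2i}. \tag{3.1}$$

**3.2. Main result.** All the work is in the following identity, where the parity of the $d_k$ plays no role.

**Proposition 3.1.** *If $D\ge2r$ and $f\in\mathcal{A}_D$, then*

$$f-\sum_{a\in\mathbb{K}}f(a)\,L_a^2\;\in\;I_D. \tag{3.2}$$

*Proof.* By linearity we may take $f=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. The sum over the grid then factors (with $0^0=1$):

$$\sum_{a\in\mathbb{K}}f(a)L_a^2=q_1\cdots q_n,\qquad q_k:=\sum_{c\in S_k}c^{\alpha_k}\,\ell_{k,c}(x_k)^2.$$

The univariate polynomial $q_k$ has degree at most $2(d_k-1)$. It agrees with $x_k^{\alpha_k}$ on $S_k$, so $g_k$ divides $x_k^{\alpha_k}-q_k$.

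Pass from $x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ to $q_1\cdots q_n$ by replacing $x_k^{\alpha_k}$ with $q_k$, one $k$ at a time, *taking first the indices with $\alpha_k>2(d_k-1)$*. These first replacements do not raise the degree of the product, which therefore stays at most $D$. Once they are done, the $k$th factor has degree at most $2(d_k-1)$ for every $k$, whether or not it has been replaced. From then on the product has degree at most $2r\le D$.

So the $k$th factor is replaced at the cost of a multiple of $g_k$ of degree at most $D$. The sum of these $n$ differences is $f-q_1\cdots q_n$. $\square$

To see why the order matters, take $\mathbb{K}=\{0,1\}^2$, $f=x_1^4$ and $D=4$. Then $q_1=x_1^2$ and $q_2=x_2^2+(1-x_2)^2$. Replacing the second factor first would produce degree $6$. The prescribed order $x_1^4\to q_1\to q_1q_2$ stays within degree $4$ and gives

$$x_1^4=(x_1x_2)^2+\big(x_1(1-x_2)\big)^2+(x_1^2+x_1)\,g_1-2x_1^2\,g_2.$$

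Applying $\Lambda_y$ to (3.2) gives the first of Lasserre's two theorems.

**Theorem 3.2.** *Let $d_k=2r_k$ for all $k$, and let $i\ge\max\{r,r_0\}$. Every feasible solution $y$ of $\mathbb{Q}_i$ is the moment vector of a probability measure on $\mathbb{K}$ with exactly $\operatorname{rank}M_r(y)$ atoms. Moreover $\min\mathbb{Q}_i=p^\ast$, and $y$ is optimal if and only if all these atoms are optimal solutions of $\mathbb{P}$.*

*Proof.* Put $\lambda_a:=\Lambda_y(L_a^2)$, which is nonnegative because $\deg L_a=r\le i$. By (3.1) and Proposition 3.1 with $D=2i$,

$$\Lambda_y(f)=\sum_{a\in\mathbb{K}}\lambda_af(a)\qquad\text{for all }f\in\mathcal{A}_{2i}. \tag{3.3}$$

Taking $f=1$ gives $\sum_a\lambda_a=1$, so $y$ is the moment vector of the probability measure $\sum_a\lambda_a\delta_a$. In particular $M_r(y)=\sum_a\lambda_a\,b_r(a)b_r(a)'$. Since the $b_r(a)$ are linearly independent, the rank of this matrix is the number of nonzero $\lambda_a$.

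Taking $f=p$ gives $\Lambda_y(p)\ge p^*$, with equality exactly when every atom is a minimizer. The moment vector of the Dirac measure at a minimizer satisfies (3.1) and has value $p^*$. $\square$

**3.3. Additional constraints.** Suppose that $\mathbb{P}$ also has constraints $\theta_j\ge0$, $j=1,\dots,m$, with $\deg\theta_j\le2v_j$, and that some point of $\mathbb{K}$ satisfies them all. Take $i\ge\max\{r_0,\,r+\max_jv_j\}$ and add the conditions $M_{i-v_j}(\theta_jy)\succeq0$ to $\mathbb{Q}_i$. For feasible $y$, (3.3) gives

$$\lambda_a\,\theta_j(a)=\Lambda_y(\theta_jL_a^2)\ge0 .$$

Every atom therefore satisfies the constraints, and Theorem 3.2 holds for the constrained problem with the same proof. This recovers [5, §3.4].

## 4. REPRESENTATION OF POLYNOMIALS NONNEGATIVE ON $\mathbb{K}$

Applying (3.2) to $p-p^*$ gives the second theorem. The case $i=r+v$ is [5, Theorem 4.2].

**Theorem 4.1.** *Let $d_k=2r_k$ for all $k$, let $p$ have degree $2r_0$ or $2r_0-1$, and let $i\ge\max\{r,r_0\}$.*

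*(i) Both programs attain their optimal values, and*

$$\max\mathbb{Q}_i^*=\min\mathbb{Q}_i=p^*.$$

*(ii) There are polynomials $u_j\in\mathcal{A}_r$ and $v_{kj},w_{kl}\in\mathcal{A}_{i-r_k}$ such that*

$$p-p^*=\sum_{j=1}^{m_0}u_j^2+\sum_{k=1}^ng_k\Big[\sum_{j=1}^{m_k}v_{kj}^2-\sum_{l=1}^{n_k}w_{kl}^2\Big], \tag{4.1}$$

*where $m_0\le|\mathbb{K}|\le s(i)$ and $m_k+n_k\le s(i-r_k)$ for $k=1,\dots,n$.*

*Proof.* For $a\in\mathbb{K}$ put $u_a:=\sqrt{p(a)-p^*}\;L_a\in\mathcal{A}_r$. Proposition 3.1, with $f=p-p^*$ and $D=2i$, gives

$$p-p^*=\sum_{a\in\mathbb{K}}u_a^2+\sum_{k=1}^ng_kh_k,\qquad\deg(g_kh_k)\le2i. \tag{4.2}$$

Since $\deg h_k\le2(i-r_k)$, every monomial of $h_k$ is an entry of $b_{i-r_k}b_{i-r_k}'$. Hence $h_k=b_{i-r_k}'Z_kb_{i-r_k}$ for a real symmetric matrix $Z_k$ of size $s(i-r_k)$. Diagonalizing $Z_k$ writes $h_k$ as a signed sum of at most $s(i-r_k)$ squares of elements of $\mathcal{A}_{i-r_k}$. As $|\mathbb{K}|\le s(r)\le s(i)$, this proves (ii).

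Write $u_a=z_a'b_i$ and put $X:=\sum_az_az_a'\succeq0$. Then (4.2) says that $(X,Z_1,\dots,Z_n)$ is feasible for $\mathbb{Q}_i^*$ with $\rho=p^*$. Conversely, evaluating the constraint of $\mathbb{Q}_i^*$ at a minimizer of $p$ on $\mathbb{K}$ shows that every feasible $\rho$ is at most $p^*$. Together with Theorem 3.2, this proves (i). $\square$

If $p\ge0$ on $\mathbb{K}$, adding the square $(\sqrt{p^*})^2$ to (4.1) represents $p$ itself. Conversely, any polynomial of that form is nonnegative on $\mathbb{K}$.

**Remark 4.2.** Suppose that some $d_k$ are odd. Proposition 3.1 still applies, so (4.2) holds for all $i\ge\max\{r,r_0\}$. So does Theorem 3.2, if the constraints of $\mathbb{Q}_i$ are taken to be (3.1).

One may instead keep the matrix form of §3.1, with $r_k:=\lceil d_k/2\rceil$ and $i\ge\max_k r_k$. Then $\Lambda_y$ vanishes on $I_{2i-1}$, and Proposition 3.1 can be used with $D=2i-1$ provided that $2i>\max\{2r,\deg p\}$. Under this condition the same proofs give Theorem 4.1, and Theorem 3.2 for the moments of degree less than $2i$. The strict inequality $2i>\deg p$ is needed with this convention. For $n=1$, $g_1=x^3-x$ and $p=-x^{2i}$, the coefficient of $x^{2i}$ on the right of (4.1) cannot be negative.

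## 5. CONCLUSION

On a grid, the exactness of the moment relaxation and the sum of squares representation are two readings of the identity (3.2). Its proof is a telescoping sum of $n$ terms, which also exhibits the multipliers of the $g_k$. The argument depends on $\mathbb{K}$ being a product, and it does not replace the methods of [2, 3, 8, 10] for general finite varieties.
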